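# Tracking Drifting Radio Maps with Static Single-Emitter Diffusion Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion priors for radio map estimation (RME) can be trained on snapshots of one emitter, but their recovery guarantees concern maps that do not change. This paper determines how well a changing map can be tracked when only its snapshot distribution and a drift bound are known. Let $M(\lambda)$ be the optimal denoising loss of the prior at noise precision $\lambda$, and let $\omega$ be a concave bound on the mean-square drift. For every bounded prior, with uniformly located readings in Gaussian noise of variance $\tau^2$, the minimax error of causal tracking is $\inf_W\{M(W/\tau^2)+\omega(W)\}$, up to a factor that depends only on the signal-to-noise ratio of one reading. The lower bound holds even if the dynamics are known. The upper bound is attained by posterior sampling under a prior that alternately adds noise and denoises, and it extends to arbitrary trained networks with their test loss in place of $M$. If $M$ decays polynomially more slowly than $1/\lambda$, any number of dependent emitters with fixed power shares can be tracked with the same order of error as one emitter of the same total power. These posteriors are not claimed to be efficiently samplable. Given the exact denoiser of the map, however, one call per estimate attains the minimax order.

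## I. Introduction

RME reconstructs received power over space and frequency from scattered sensors. A productive approach learns a generative model of one emitter and composes copies of it at inference time [2]. Xu, Shrestha and Fu [1] did this with diffusion models (DMs), training one for the spatial loss field (SLF) and one for the power spectral density (PSD). They bounded the number of sensors that suffices for posterior sampling by a covering number, and left time-varying maps and frequency-dependent SLFs for future work.

**Challenges.** First, a snapshot prior says nothing about dynamics. It is unclear whether one must train a model of trajectories, which depends on the mobility in each deployment.

Second, the analysis in [1] takes the emitters to be independent and the learned sampler to be accurate in total variation. Real emitters share an environment, and the quantity that training measures is a denoising loss.

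Third, covering numbers give only sufficient conditions. They do not say how many readings a particular prior needs, or whether that number must grow with the number of emitters.

**Contributions.** All results concern bounded maps and uniformly located readings. The lower bounds assume Gaussian noise.

▶ *A tracking law for every prior.* For concave drift bounds, the denoising loss curve determines the minimax causal error, up to a factor depending only on the signal-to-noise ratio (SNR) of one reading (Theorem 1). In the worst case over dynamics, a trajectory model gains no more than this factor.

▶ *Trained networks and dependent factors.* For exact sampling from the proposed posterior, the upper bound holds with the test losses of arbitrary SLF and PSD denoisers. It needs neither independence nor score accuracy (Theorem 2).

▶ *Any number of emitters.* For emitters with fixed power shares summing to one, a multilevel prior gives an error bound that does not depend on their number. Under a decay condition on the loss curve, it matches the single-emitter lower bound (Theorem 3 and Corollary 1).

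▶ *One denoiser call.* With the exact denoiser of the map, a single call attains the law (Theorem 4). This also yields a two-sided sensor bound for static RME and a time–frequency law (Corollaries 2 and 3).

**Notation.** $|\cdot|$ is the Euclidean norm, $\circ$ is the outer product, and $[n]=\{1,\dots,n\}$. $\mathrm{KL}$ and $I(\cdot\,;\cdot)$ denote relative entropy and mutual information in nats.

## II. Background

### A. Problem Statement

A map $x$ assigns a spectral fiber $x(i)\in\mathbb R^K$ to each of $n$ cells. We use the norm
$$\|x\|^2=\frac1n\sum_{i=1}^n|x(i)|^2$$
and its inner product. Fibers lie in a known compact convex set of diameter $B>0$, and $\mathbb X$ is the set of such maps.

Time is counted in readings. At time $t$ the map is $X_t$, and we observe a cell $i_t$ together with
$$y_t=X_t(i_t)+\xi_t. \tag{1}$$
Given the maps, the pairs $(i_t,\xi_t)$ are independent, $i_t$ is uniform on $[n]$, and $\mathbb E[e^{a\cdot\xi_t}\mid i_t]\le e^{\tau^2|a|^2/2}$ for all $a$. This includes noiseless readings and unbiased dithered quantization. By *Gaussian noise* we mean $\xi_t\sim\mathcal N(0,\tau^2I_K)$ with $\tau>0$, independent of everything else. Put
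$$s^2=\tau^2+B^2,\qquad \kappa=\lceil s^2/\tau^2\rceil .$$

A *tracker* computes $\widehat X_t$ from the readings before time $t$. A *drift bound* is a nondecreasing concave function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. Linear functions and the exponential shadowing correlation model [3] give examples.

For a prior $p$ on $\mathbb X$, let $\mathcal P(p,\omega)$ be the class of processes satisfying
$$X_t\sim p,\qquad \mathbb E\|X_t-X_{t'}\|^2\le\omega(|t-t'|)\qquad\text{for all }t,t'.$$
These processes may jump, and they need not be Markov. The minimax error is
$$\mathcal R(p,\omega)=\limsup_{T\to\infty}\ \inf_{\text{trackers}}\ \sup_{\mathcal P(p,\omega)}\ \frac1T\sum_{t=1}^T\mathbb E\|\widehat X_t-X_t\|^2. \tag{2}$$

### B. Diffusion Model Preliminaries

Let $g$ be a standard Gaussian vector for the norm in use. For maps, its entries are independent $\mathcal N(0,n)$. The exact denoiser of $p$ and its loss are
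$$D_\lambda(u)=\mathbb E[X\mid X+g/\sqrt\lambda=u],\qquad M(\lambda)=\mathbb E\|D_\lambda(X+g/\sqrt\lambda)-X\|^2,$$
where $X\sim p$. By Tweedie's formula, knowing $D_\lambda$ is equivalent to knowing the score. We let $D_0$ be the mean and $M(0)$ the variance. The curve $M$ is nonincreasing, and $M(\lambda)\le nK/\lambda$.

Define
$$\Psi(v)=\inf_{W\in\{0,1,2,\dots\}}\{M(W/v)+\omega(W)\}. \tag{3}$$
This function is nondecreasing. Replacing $W$ by $kW$ and using concavity gives
$$\Psi(kv)\le k\Psi(v),\qquad k=1,2,\dots \tag{4}$$

### C. Existing Guarantees

For static signals, Jalal et al. [4] proved that posterior sampling is instance-optimal for Gaussian compressed sensing, in terms of approximate covering numbers. Guarantees for point sensors appear in [1], [5]. A sampling-rate analysis for diffusion-based RME is given in [6], and efficient diffusion-based sparse recovery in [7].

For changing targets, minimax rates are known for classes of given VC dimension or smoothness [8], [9]. Filtering errors are known for particular dynamics, such as slow finite-state chains [10]. Minimax filtering regret has been expressed as a channel capacity [11], which still has to be evaluated over a class of processes. Score-based data assimilation [12] trains on trajectories. We are not aware of an earlier characterization of the tracking error for each snapshot prior.

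Our proofs draw on several known ideas:

- Chains that add noise and denoise appear in [13], [14], and Lemma 2 resembles the variational bound for DMs [15].
- Lemma 1 and the second step of Lemma 4 are standard exponential-weighting and localization arguments [16], [17].
- Bounding filtering error by information goes back to [18], [19].
- Theorem 3 combines Maurey's sampling argument [20] with multilevel Monte Carlo [21]. A similar exponent threshold occurs for the entropy of convex hulls [22].

## III. Proposed Approach

### A. A Trajectory Prior from Static Denoisers

Write $X_t=h(z_t)$, where $z_t=(z_{f,t})_f$ is a finite list of factors and $h$ takes values in $\mathbb X$. Factor $f$ lies in a compact Euclidean set of diameter $\Delta_f$. Its denoisers $D_{f,\lambda}$ are arbitrary measurable maps into that set, with $D_{f,0}$ constant.

**Assumption 1.** There are constants $L_f>0$, test losses $m_f$ and drift bounds $\omega_f$ such that, for all $t,t',z'$ and all precisions $\lambda$ in use,
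$$\|h(z')-h(z_t)\|^2\le\sum_fL_f\|z'_f-z_{f,t}\|^2,$$
$$\mathbb E\|D_{f,\lambda}(z_{f,t}+g/\sqrt\lambda)-z_{f,t}\|^2\le m_f(\lambda),\qquad \mathbb E\|z_{f,t}-z_{f,t'}\|^2\le\omega_f(|t-t'|).$$

The factors may depend on each other in any way. Three cases are of interest. In each, $h$ ends with projection onto $\mathbb X$, which fixes the true maps.

- *One factor.* Take $z_t=X_t$ and $L=1$.
- *The model of [1].* Take $X=\sum_{r=1}^RS_r\circ c_r$ with $S_r\in[0,1]^n$, and let $C=[c_1,\dots,c_R]$. In each cell, $C'S'-CS=C(S'-S)+(C'-C)S'$. Hence, if $\|C_t\|_{\rm op}\le\bar c$, we may take $L_f=2\bar c^2$ for SLFs and $L_f=2R$ for PSDs.
- *Decibel scale.* Take $X(i,k)=10\log_{10}\sum_r10^{(S_r(i)+c_r(k))/10}$. Since log-sum-exp is 1-Lipschitz in the maximum norm, we may take $L_f=2K$ for SLFs and $L_f=2$ for PSDs.

Fix a finite menu $\mathbb M$ consisting of $(0,0)$ and pairs $(\lambda,W)$ with $\lambda>0$ and integer $W\ge1$. Independently for each factor, draw a pair uniformly from $\mathbb M$ and run
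$$z^{(0)}=D_{f,0},\qquad U_k=z^{(k-1)}+g_k/\sqrt\lambda,\qquad z^{(k)}=D_{f,\lambda}(U_k). \tag{5}$$
Hold the factor at $z^{(k)}$ during times $(k-1)W+1,\dots,kW$. The pair $(0,0)$ gives the constant path $D_{f,0}$. Applying $h$ defines a prior $Q$ on trajectories of maps.

**Algorithm 1.** Choose $\sigma>0$ with $\sigma\ge\tau$. At time $t$, draw a trajectory $x$ from
$$\Pi_t(dx)\ \propto\ Q(dx)\exp\Big(-\frac1{4\sigma^2}\sum_{j<t}|y_j-x_j(i_j)|^2\Big) \tag{6}$$
and output $\widehat X_t=x_t$.

The algorithm is not told $L_f$, $m_f$ or $\omega_f$.

### B. Extensions

*1) Unknown number of emitters.* Let $Q$ be the prior above for the map of one emitter. Fix $J\ge0$, and define $Q_J$ as the law of
$$x_t=\mathrm{Proj}_{\mathbb X}\Big(\sum_{j=0}^J2^{-j}\sum_{k=1}^{2^j}\big(A^{jk}_t-\bar A^{jk}_t\big)\Big). \tag{7}$$
Here $\bar A^{Jk}=0$, and all other trajectories are independent draws from $Q$. **Algorithm 2** is Algorithm 1 with $Q_J$ in place of $Q$ and $\sigma=s$. Its prior can represent a superposition by many coarse trajectories and a few fine corrections.

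*2) One denoiser call.* Fix $x^\circ\in\mathbb X$. From $W$ readings, form
$$u(i)=x^\circ(i)+\frac nW\sum_{j:\,i_j=i}\big(y_j-x^\circ(i)\big). \tag{8}$$
**Algorithm 3** applies this to the latest $W$ readings and outputs $D_\lambda(u)$ with $\lambda=W/(8s^2)$. For $W=0$ it outputs $D_0$.

## IV. Recoverability of Drifting Maps

### A. Exact Prior Case

**Theorem 1.** Assume Gaussian noise. For every prior $p$ on $\mathbb X$ and every drift bound $\omega$,
$$\frac1{36}\Psi(\tau^2)\ \le\ \mathcal R(p,\omega)\ \le\ 14\,\Psi(s^2)\ \le\ 14\kappa\,\Psi(\tau^2).$$
Moreover, one stationary process in $\mathcal P(p,\omega)$ forces error at least $\Psi(\tau^2)/36$ at every time, even on trackers that know its law.

*Proof:* See Appendices A and B. ∎

No smoothness, rank or entropy condition is imposed on $p$.

The theorem gives a rule for sizing a network. Suppose that the mean-square drift grows by $\Delta>0$ per second, and let $\lambda(\epsilon)=\min\{\lambda:M(\lambda)\le\epsilon\}$ for $0<\epsilon<M(0)$. Then $\Delta\lceil s^2\lambda(\epsilon)\rceil/\epsilon$ readings per second suffice for error $28\epsilon$. Conversely, $\Delta\tau^2\lambda(\epsilon)/\epsilon$ readings per second are necessary for error $\epsilon/36$.

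### B. Trained Network Case

Define
$$\psi(v)=\sum_fL_f\min\{m_f(\lambda)+\omega_f(W):(\lambda,W)\in\mathbb M,\ v\lambda\le L_fW\}. \tag{9}$$
With $(\lambda_f,W_f)$ the minimizers, put $c(v)=\sum_f(\log|\mathbb M|+\lambda_f\Delta_f^2/2)$. We use the clipped error
$$\rho_\sigma(x,x')=\frac1n\sum_i\min\{|x(i)-x'(i)|^2,\sigma^2\},$$
which equals $\|x-x'\|^2$ when $\sigma\ge B$.

**Theorem 2.** Under Assumption 1, Algorithm 1 satisfies, for every $T$,
$$\frac1T\sum_{t=1}^T\mathbb E\,\rho_\sigma(\widehat X_t,X_t)\le14\,\psi(\sigma^2)+\frac{9\sigma^2c(\sigma^2)}T .$$

*Proof:* See Appendix A. ∎

The networks enter only through their losses on the deployed maps. Thus a network trained in other cities is covered by its test loss in the new city. The leading term does not involve $B$, so the factor $\kappa$ in Theorem 1 is needed only for errors above the noise level.

### C. Removing the Number of Emitters

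For the model of [1], the sum (9) has $2R$ terms. Algorithm 2 avoids this growth. Normalize the total power and write
$$X_t=\sum_{r=1}^Rw_rZ_{r,t},\qquad w_r\ge0,\qquad\sum_rw_r=1, \tag{10}$$
where $Z_{r,t}\in\mathbb X$ is the map of emitter $r$ and the shares $w_r$ are fixed. The tracker knows neither $R$ nor the shares. The emitters may be dependent, and their spectra may coincide.

**Theorem 3.** Suppose that every $Z_r$ satisfies Assumption 1 with the same $h$, denoisers and bounds. Then Algorithm 2 satisfies
$$\frac1T\sum_{t=1}^T\mathbb E\|\widehat X_t-X_t\|^2\le41\sum_{j=0}^J2^{-j}\psi(4^js^2)+3\cdot2^{-J}B^2+\frac{14s^2}T\sum_{j=0}^J2^jc(4^js^2).$$

Let $\mathcal R_{\rm many}(p,\omega)$ be defined as in (2), with the supremum over all $R$, all shares, and all joint laws in (10) such that each $Z_r\in\mathcal P(p,\omega)$.

**Corollary 1.** Assume Gaussian noise. For every $p$ and $\omega$,
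$$\frac1{36}\Psi(\tau^2)\le\mathcal R_{\rm many}(p,\omega)\le41\sum_{j\ge0}2^{-j}\Psi(4^js^2).$$
Suppose further that $W_*$ attains $\Psi(s^2)$ and that, for $\lambda_*=W_*/s^2$, some $A\ge1$ and some $a\in[0,1)$,
$$M(\lambda_*/k)\le Ak^aM(\lambda_*)\qquad\text{for all real }k\ge1. \tag{11}$$
Then
$$\mathcal R_{\rm many}(p,\omega)\le\frac{82A\kappa}{1-2^{-(1-a)/(1+a)}}\,\Psi(\tau^2).$$

*Proof of Theorem 3 and Corollary 1:* See Appendix C. ∎

Condition (11) says that, up to the operating precision, the loss falls polynomially more slowly than the parametric rate $1/\lambda$. For such priors, arbitrarily many co-channel emitters have the same order of minimax error as one.

### D. One Call, Static Maps and Wideband Maps

For any prior $q$ on $\mathbb X$, define the resampling loss $e(x,\lambda)=\mathbb E\|X'-x\|^2$, where $X'$ is drawn from the posterior of $q$ given $x+g/\sqrt\lambda$. If $q=p$, its average over $x\sim p$ is $2M(\lambda)$.

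**Theorem 4.** Fix $x,x_1,\dots,x_W\in\mathbb X$, take one reading of each $x_j$, and put $\eta=W^{-1}\sum_j\|x_j-x\|^2$.

(a) With the exact denoiser of $q$, Algorithm 3 satisfies
$$\mathbb E\|\widehat X-x\|^2\le8\,e\big(x,W/(32s^2)\big)+20\eta .$$

(b) A draw from the law proportional to $q(dx')\exp(-\sum_j|y_j-x'(i_j)|^2/(4s^2))$ satisfies
$$\mathbb E\|\widehat X-x\|^2\le18\,e\big(x,W/(18s^2)\big)+22\eta .$$

Take $q=p$ and optimize $W$. Part (a) then gives long-run tracking error $20\Psi(32s^2)\le640\kappa\Psi(\tau^2)$. Part (b) shows that the ideal static sampler of [1] also has the optimal order, if it pools old readings and inflates the noise variance. If the PSDs are known and linearly independent, each reading can be unmixed and part (a) applied to each SLF.

**Corollary 2 (Static maps).** Let $\epsilon_N$ be the Bayes mean-square error for a fixed map $X\sim p$ from $N\ge1$ readings with Gaussian noise. Then
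$$\tfrac18M(8N/\tau^2)\le\epsilon_N\le16\,M\big(N/(32s^2)\big).$$

Next, let the map $X_{t,\nu}\sim p$ also depend on a sub-band $\nu\in[F]$, with
$$\mathbb E\|X_{t,\nu}-X_{t',\nu'}\|^2\le\omega(|t-t'|)+\omega'(|\nu-\nu'|)$$
for two drift bounds. Each pair $(t,\nu)$ yields one independently located reading. Let $\mathcal R_2$ be the minimax error averaged over $t$ and $\nu$, and put
$$\Psi_2(v)=\inf_{W\ge0,\ G\in[F]}\{M(WG/v)+\omega(W)+\omega'(G-1)\}.$$

**Corollary 3 (Wideband maps).** With Gaussian noise,
$$\tfrac1{96}\Psi_2(\tau^2)\le\mathcal R_2\le640\kappa\,\Psi_2(\tau^2).$$

*Proof of Theorem 4 and Corollaries 2–3:* See Appendix D. ∎

**Remark 1 (Role of the assumptions).** Some dependence on the SNR is unavoidable. For a prior uniform on two maps, $M$ depends only on their distance. One noiseless reading distinguishes them if they differ everywhere, but about $1/\theta$ readings are needed if they differ on a fraction $\theta$ of the cells.

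Concavity is also needed. Let $p$ be uniform on the constant scalar maps $0$ and $1$, and let $\tau=1$. Then $M(\lambda)=e^{-\Theta(\lambda)}$ for large $\lambda$. The bounds $\delta W^2$ and $\delta W$ define the same class of processes, whose error is of order $\delta\log(1/\delta)$. Formula (3) with the first bound would give order $\delta\log^2(1/\delta)$.

Finally, some condition like (11) is needed. With the same prior and $\omega(W)=\delta W$, take $R$ equal shares. Let one randomly chosen emitter follow the hard process for $R\omega$, and freeze the others. Theorem 1 gives error at least of order $R^{-2}\min\{1,R^3\delta\}$. This is of order $\delta^{2/3}$ when $R=\lceil\delta^{-1/3}\rceil$.

**Remark 2 (Limitations).** Theorems 2 and 3 assume exact sampling from (6). We give no efficient sampler, and diffusion posterior sampling is hard in general [23]. Algorithm 3 is efficient, but its guarantee requires the exact denoiser of some prior. The dynamic lower bounds concern causal trackers. Forbidden regions and adaptive sensor placement are not covered.

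## V. Conclusion

For bounded maps, concave drift bounds and uniformly located readings in Gaussian noise, the denoising loss of a static DM determines the minimax tracking error up to an SNR-dependent factor. The same denoisers define a trajectory prior that attains this error without independence assumptions. Under the decay condition (11), the order of the error does not depend on how many emitters share the total power. An efficient tracker with this last property remains open.

## Appendix A: Proof of the Upper Bounds in Theorems 1–2

We use the Gibbs variational formula
$$-\log\int e^{-\phi}\,dQ=\min_P\Big\{\mathrm{KL}(P\|Q)+\int\phi\,dP\Big\}. \tag{12}$$

For a map $x'$, put $\ell_t(x')=(|y_t-x'(i_t)|^2-|\xi_t|^2)/(4\sigma^2)$. Condition on the true maps and write $v=X_t(i_t)-x'(i_t)$, so that $\ell_t=(|v|^2+2v\cdot\xi_t)/(4\sigma^2)$. Since $\sigma\ge\tau$, averaging $e^{-\ell_t}$ over the noise gives at most $e^{-|v|^2/(8\sigma^2)}$. Convexity and $1-e^{-1/8}>1/9$ then give
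$$\mathbb Ee^{-\ell_t(x')}\le1-\frac{\rho_\sigma(x',X_t)}{9\sigma^2},\qquad\mathbb E\ell_t(x')=\frac{\|x'-X_t\|^2}{4\sigma^2}. \tag{13}$$

**Lemma 1.** Fix the true maps. For any prior $Q$ and any law $P$ on $\mathbb X^T$, the tracker (6) satisfies
$$\sum_t\mathbb E\rho_\sigma(\widehat X_t,X_t)\le9\sigma^2\,\mathrm{KL}(P\|Q)+\frac94\sum_t\mathbb E_{x\sim P}\|x_t-X_t\|^2 .$$

*Proof.* Let $H_t=\int\exp(-\sum_{j\le t}\ell_j(x_j))\,Q(dx)$, so that $H_t/H_{t-1}=\int e^{-\ell_t(x_t)}\,\Pi_t(dx)$. By (13) and $\log u\le u-1$,
$$\mathbb E\log(H_t/H_{t-1})\le-\mathbb E\rho_\sigma(\widehat X_t,X_t)/(9\sigma^2).$$
Sum over $t$, and bound $-\mathbb E\log H_T$ using (12) and the second part of (13). ∎

The next lemma steers the chain (5) along the true trajectory at a small cost in relative entropy.

**Lemma 2.** Under Assumption 1, for every $v>0$ there is a law $P_v$ on $\mathbb X^T$, depending on the true factors, such that
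$$\mathbb E\,\mathbb E_{x\sim P_v}\|x_t-X_t\|^2\le2\psi(v)\ \text{ for all }t,\qquad\mathbb E\,\mathrm{KL}(P_v\|Q)\le\frac{T\psi(v)}v+c(v).$$

*Proof.* Consider one factor, and fix its menu entry at the minimizer $(\lambda,W)$ in (9). This costs $\log|\mathbb M|$ in relative entropy. For $(0,0)$ there is no further cost, and the squared error is at most $m_f(0)$.

Otherwise, let $a_k$ be the true factor at the first time of block $k$. Replace the update of $U_k$ in (5) by
$$U_k=a_k+g_k/\sqrt\lambda .$$
The denoiser now receives a true factor plus Gaussian noise, so $\mathbb E\|z^{(k)}-a_k\|^2\le m_f(\lambda)$. Hence the squared error at each time of the block is at most $2(m_f(\lambda)+\omega_f(W))$ in expectation.

By the chain rule, the expected relative entropy of the modified sequence $(U_k)$ with respect to (5) is
$$\frac\lambda2\sum_{k=1}^{\lceil T/W\rceil}\mathbb E\|a_k-z^{(k-1)}\|^2\le\frac{\lambda\Delta_f^2}2+\frac{T\lambda}W\big(m_f(\lambda)+\omega_f(W)\big).$$
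Here $\lambda/W\le L_f/v$.

Given the true factors, perform this construction independently for each $f$. The relative entropies add, and applying $h$ cannot increase their sum. The Lipschitz bound in Assumption 1 gives the error bound. ∎

Lemmas 1 and 2 with $v=\sigma^2$ prove Theorem 2, since $9+9/2\le14$. For the upper bound in Theorem 1, take one factor with its exact denoiser, set $\sigma=s$, and include $(W/s^2,W)$ in the menu. Let $T\to\infty$, take the infimum over $W$, and apply (4). ∎

## Appendix B: Proof of the Lower Bound in Theorem 1

**Lemma 3.** Let $N\ge1$, $\lambda=N/\tau^2$, $X\sim p$ and $U=X+g/\sqrt\lambda$. Draw $X'$ from the posterior given $U$, conditionally independently of $X$. Let $\varepsilon_j$ be the Bayes mean-square error for $X$ given $X'$ and $j-1$ readings of $X$ with Gaussian noise. Then
$$\bar\varepsilon:=\frac1N\sum_{j=1}^N\varepsilon_j\ge\frac{M(\lambda)}4 .$$

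*Proof.* The pairs $(X,U)$ and $(X',U)$ have the same law, and $X-U-X'$ is a Markov chain. Therefore
$$I(X;U)=I(X';U,X)=I(X';X)+I(X';U\mid X).$$
All terms are finite, since $I(X;U)\le\lambda M(0)/2$.

A law with mean $\mu$ has relative entropy at least $\lambda\|\mu-x\|^2/2$ with respect to the law of $x+g/\sqrt\lambda$. Put $\bar U=\mathbb E[U\mid X,X']$. Using the symmetry between $X$ and $X'$,
$$I(X';U\mid X)\ge\frac\lambda4\,\mathbb E\big[\|\bar U-X\|^2+\|\bar U-X'\|^2\big]\ge\frac\lambda8\,\mathbb E\|X-X'\|^2 .$$
As $\mathbb E\|X-X'\|^2=2M(\lambda)$, we obtain
$$I(X;U)\ge I(X;X')+\lambda M(\lambda)/4. \tag{14}$$

Let $O_j$ consist of $X'$ and the first $j-1$ readings. Compare the law of the next reading with the law of a reading of the map $\mathbb E[X\mid O_j]$. This shows that, given $O_j$, the next reading carries information at most $\varepsilon_j/(2\tau^2)$ about $X$. Likewise, a fresh Gaussian observation $\tilde U$ of precision $\lambda$ satisfies $I(X;\tilde U\mid O_N)\le\lambda\varepsilon_N/2$. Since $\varepsilon_j$ is nonincreasing,
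$$I(X;U)\le I(X;O_N,\tilde U)\le I(X;X')+\sum_{j<N}\frac{\varepsilon_j}{2\tau^2}+\frac{\lambda\varepsilon_N}2\le I(X;X')+\lambda\bar\varepsilon .$$
Combining this with (14) proves the lemma. ∎

**The hard process.** Fix $W\ge1$, and use the pair $(X,X')$ of Lemma 3 with $N=W$. Write $M=M(W/\tau^2)$. Draw a center $X'\sim p$, and cut time into blocks of length $W$ with a uniformly random offset.

With probability $1-\theta$, the map stays at $X'$ forever. With probability $\theta$, each block receives its own map, drawn independently from the law of $X$ given $X'$. This process is stationary with marginal $p$.

In the second case, two different blocks are at mean-square distance
$$2\,\mathbb E\|X-\mathbb E[X\mid X']\|^2\le2\,\mathbb E\|X-X'\|^2=4M .$$
The drift at lag $k$ is therefore at most $4\theta M\min\{1,k/W\}$. By concavity, the process belongs to $\mathcal P(p,\omega)$ when $\theta=\min\{1,\omega(W)/(4M)\}$.

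Reveal the center, the offset and the case to the tracker. Readings from other blocks are then uninformative about the current block. The position of $t$ in its block is uniform, so Lemma 3 gives
$$\mathbb E\|\widehat X_t-X_t\|^2\ge\theta M/4=\min\{M/4,\ \omega(W)/16\}. \tag{15}$$

**Choice of $W$.** Let $\epsilon=\Psi(\tau^2)$, which we may assume is positive. Let $W$ be the largest integer with $\omega(W)\le8\epsilon/9$. It is finite, since otherwise $M(\lambda)\to0$ would give $\epsilon\le8\epsilon/9$.

If $W\ge1$, then $M\ge\epsilon/9$ and $\omega(W)\ge\omega(W+1)/2>4\epsilon/9$. Thus (15) is at least $\epsilon/36$.

If $W=0$, let the maps be independent draws from $p$ with probability $\min\{1,\omega(1)/(2M(0))\}$, and let them stay at one draw otherwise. This process belongs to $\mathcal P(p,\omega)$ and forces error at least $\min\{M(0),\omega(1)/2\}\ge4\epsilon/9$. ∎

## Appendix C: Proof of Theorem 3 and Corollary 1

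Put $v_j=4^js^2$ and $\psi_j=\psi(v_j)$. Let $P_{r,j}$ be the law given by Lemma 2 for emitter $r$ at level $v_j$.

We construct the law $P$ for Lemma 1 conditionally on all true factors. Independently for each $(j,k)$, draw an emitter $r$ with probabilities $w_r$. Then draw $A^{jk}\sim P_{r,j}$ and, if $j<J$, independently draw $\bar A^{jk}\sim P_{r,j+1}$. Both trajectories follow the same emitter. Combine all of them by (7).

*Error.* Let $\mu_j=\sum_rw_r\mathbb E_{x\sim P_{r,j}}x_t$. Before projection, the conditional mean of (7) is
$$\sum_{j<J}(\mu_j-\mu_{j+1})+\mu_J=\mu_0 .$$
By convexity and Lemma 2, $\mathbb E\|\mu_0-X_t\|^2\le2\psi_0$. For $j<J$, comparing both trajectories with their common emitter gives
$$\mathbb E\|A^{jk}_t-\bar A^{jk}_t\|^2\le4\psi_j+4\psi_{j+1}.$$
Each $A^{Jk}_t$ has variance at most $B^2$. Conditional variances add over $(j,k)$, and projection cannot increase the error. Hence
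$$\mathbb E\|x_t-X_t\|^2\le2\psi_0+\sum_{j<J}2^{-j}(4\psi_j+4\psi_{j+1})+2^{-J}B^2\le12\sum_{j\le J}2^{-j}\psi_j+2^{-J}B^2 .$$

*Relative entropy.* At most $\frac32\cdot2^j$ trajectories use level $j$. By convexity of relative entropy, the random choice of emitter adds no cost. Lemma 2 and data processing give
$$\mathbb E\,\mathrm{KL}(P\|Q_J)\le\frac32\sum_{j\le J}2^j\Big(\frac{T\psi_j}{4^js^2}+c(v_j)\Big).$$
Lemma 1 now proves Theorem 3, since $\frac94\cdot12+9\cdot\frac32\le41$. ∎

For Corollary 1, the lower bound is the case $R=1$. For the upper bound, use one factor with its exact denoiser, and include a nearly optimal pair for each $v_j$ in the menu. Let $T\to\infty$, and then let $J\to\infty$.

Now assume (11). Put $k=4^{ja/(1+a)}$ and $W=\lceil k\rceil W_*$. Then
$$M(W/v_j)\le A(4^j/k)^aM(\lambda_*)=AkM(\lambda_*),\qquad\omega(W)\le2k\,\omega(W_*).$$
Thus $2^{-j}\Psi(v_j)\le2A\cdot2^{-j(1-a)/(1+a)}\Psi(s^2)$. Sum over $j$ and use (4). ∎

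## Appendix D: Proof of Theorem 4 and Corollaries 2–3

The following lemma transfers an error bound from one observation model to another.

**Lemma 4.** Fix a prior $q$ on $\mathbb X$, a map $x$ and constants $a,b>0$. Put $d(x')=\|x'-x\|^2$.

Let $(P_{x'})$ be observation laws with $\mathrm{KL}(P_x\|P_{x'})\le b\,d(x')$. Draw an observation from $P_x$, draw $X'$ from the resulting posterior of $q$, and put $e=\mathbb E\,d(X')$.

Let $\Lambda$ be a random function such that, for all $x'$,
$$\mathbb E\exp(-\Lambda(x'))\le\exp(-2b\,d(x')+\eta_1),\qquad\mathbb E\Lambda(x')\le a\,d(x')+\eta_2 .$$
Then a draw $\widehat X$ from the law proportional to $\exp(-\Lambda)\,q$ satisfies $\mathbb E\,d(\widehat X)\le(ae+\eta_1+\eta_2)/b$.

*Proof.* Put $\Gamma(c)=-\log\int\exp(-cd)\,dq$ and $P_q=\int P_{x'}\,q(dx')$. For every law $\pi$, data processing gives
$$\mathrm{KL}(P_x\|P_q)\le\mathrm{KL}(\pi\|q)+\int\mathrm{KL}(P_x\|P_{x'})\,\pi(dx').$$
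By (12), $\mathrm{KL}(P_x\|P_q)\le\Gamma(b)$. The posterior kernel sends $P_q$ to $q$ and $P_x$ to the law of $X'$. So this law has relative entropy at most $\Gamma(b)$ with respect to $q$. Using it in (12) yields
$$\Gamma(a)\le\Gamma(b)+ae. \tag{16}$$

Next, Jensen's inequality gives
$$b\,\mathbb E[d(\widehat X)\mid\Lambda]\le\log\int\exp(bd-\Lambda)\,dq-\log\int\exp(-\Lambda)\,dq .$$
The first term has expectation at most $\eta_1-\Gamma(b)$, again by Jensen's inequality. The second, including its sign, has expectation at most $\Gamma(a)+\eta_2$, by (12) with the law proportional to $\exp(-ad)\,q$. Apply (16). ∎

**Proof of Theorem 4.** Put $\gamma=W/s^2$. In both parts, $(P_{x'})$ is the Gaussian observation of precision $2b$, so that $e=e(x,2b)$.

(a) Let $\lambda=\gamma/8$, $v=x'-x$ and $\bar x=W^{-1}\sum_jx_j$. Put $V_j=(y_j-x^\circ(i_j))\cdot v(i_j)$ and $\theta=1/(8s^2)$. By (8),
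$$\lambda\langle u-\bar x,v\rangle=\theta\sum_j(V_j-\mathbb EV_j).$$
Given $i_j=i$, the mean of $\exp(\theta V_j)$ is at most $\exp(w)$, where
$$w=\theta\,(x_j(i)-x^\circ(i))\cdot v(i)+\tfrac12\theta^2\tau^2|v(i)|^2,\qquad|w|\le\tfrac{17}{16}\theta B|v(i)|<1 .$$
Using $\exp(w)\le1+w+\frac34w^2$ and averaging over $i$ gives $\mathbb E\exp(\theta(V_j-\mathbb EV_j))\le\exp(\theta^2s^2d)$. Therefore $\mathbb E\exp(\lambda\langle u-\bar x,v\rangle)\le\exp(\lambda d/8)$.

Take $\Lambda(x')=\lambda d/2-\lambda\langle u-x,v\rangle$. Since $\|\bar x-x\|^2\le\eta$, the quantity $|\langle\bar x-x,v\rangle|$ is at most both $d/8+2\eta$ and $(d+\eta)/2$. Hence
$$\mathbb E\exp(-\Lambda)\le\exp(-\lambda d/4+2\lambda\eta),\qquad\mathbb E\Lambda\le\lambda d+\lambda\eta/2 .$$
Lemma 4 with $b=\lambda/8$ and $a=\lambda$ gives the stated bound for a draw from the law proportional to $\exp(-\Lambda)\,q$. The mean of this law is $D_\lambda(u)$, whose error is no larger.

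(b) Take $\Lambda=\sum_j\ell_j$ with $\sigma=s$. The average of $\|x'-x_j\|^2$ over $j$ lies between $d/2-\eta$ and $2d+2\eta$. By (13), Lemma 4 applies with $b=\gamma/36$, $a=\gamma/2$, $\eta_1=\gamma\eta/9$ and $\eta_2=\gamma\eta/2$. ∎

**Proof of Corollary 2.** The upper bound is Theorem 4(a) with $q=p$ and $\eta=0$.

For the lower bound, exchange the roles of the two observation models. Let $(P_{x'})$ describe $N$ readings, so that $b=N/(2\tau^2)$. The average of $e$ over $x\sim p$ is $2\epsilon_N$. Let $u=x+g/\sqrt{16b}$ and
$$\Lambda(x')=4b\big(\|u-x'\|^2-\|u-x\|^2\big).$$
Then $\mathbb E\exp(-\Lambda)=\exp(-2bd)$ and $\mathbb E\Lambda=4bd$. The draw $\widehat X$ in Lemma 4 is a randomized function of $u$ alone. Hence $M(16b)\le4\cdot2\epsilon_N$. ∎

**Proof of Corollary 3.** For the upper bound, pool the preceding $W$ times over $G$ adjacent sub-bands that include the target. Theorem 4(a) gives $\mathcal R_2\le20\Psi_2(32s^2)$, and (4) also holds for $\Psi_2$.

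For the lower bound, let $\epsilon=\Psi_2(\tau^2)>0$. Choose the largest $W\ge0$ and $G\in[F]$ with $\omega(W)\le\epsilon/3$ and $\omega'(G-1)\le\epsilon/3$. As in Appendix B, $W$ is finite. If $W=0$, the last process of Appendix B, held constant across sub-bands, forces error at least $\epsilon/6$.

Otherwise, $M:=M(WG/\tau^2)\ge\epsilon/3$ and $\omega(W)>\epsilon/6$. Also $\omega'(G)>\epsilon/3$ if $G<F$. Use the hard process with $N=WG$ and tiles of size $W\times G$, with independent uniform offsets and no frequency cuts if $G=F$. Take $\theta=\epsilon/(24M)\le1$. The drift at lags $(k,k')$ is at most
$$\frac\epsilon6\big(\min\{1,k/W\}+\mathbb 1(G<F)\min\{1,k'/G\}\big)\le\omega(k)+\omega'(k').$$

Order each tile by time and then by frequency. At its $j$th position, the tracker has seen at most $j-1$ readings of that tile. Since $\varepsilon_j$ is nonincreasing, Lemma 3 also covers the smaller tiles at the band edges. The average error is at least $\theta M/4=\epsilon/96$. ∎
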